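# Almost sure stability for a stochastic fractional differential variational inequality with Lévy jump: the critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Zhang and Huang showed that solutions of a stochastic fractional differential variational inequality with Lévy jump (SFDVI with Lévy jump) converge in mean square when the constraint sets in $\mathbb R^q$ converge in the sense of Mosco. We determine when this can be improved to almost sure convergence. We keep the mappings fixed and assume pointwise Lipschitz and growth conditions, strong monotonicity, fractional order above $1/2$, and noise of index at most $\beta\in(1,2]$, where $\beta=2$ covers Brownian motion. Put $\beta'=\beta/(\beta-1)$. Mosco convergence implies almost sure convergence for all such systems if and only if $q-1<\beta'$. For $2\le q<\beta'+1$, the almost sure Hölder exponents in the Hausdorff distance that hold for all such systems have supremum $\frac12(1-\frac{q-1}{\beta'})$. For Brownian noise we also construct an autonomous affine system with $q=3$ whose solutions are almost surely unbounded along a convergent sequence of sets, and a system with $q=2$ whose solution has no version continuous in the set.

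## 1 Introduction

Differential variational inequalities (DVIs) were put on a systematic footing by Pang and Stewart [16] in 2008. Zhang et al. [20] added Brownian noise in 2023, and Zeng et al. [18] added memory and jumps in 2024. The resulting SFDVI with Lévy jump is

$$
\begin{cases}
dx(t)=b(t,x(t-),u(t))\,dt+\sigma_1(t,x(t-),u(t))\,(dt)^\alpha+\sigma(t,x(t-),u(t))\,dB(t)\\
\qquad\qquad+\int_Y G(t,x(t-),u(t),y)\,\tilde N(dt,dy),\qquad x(0)=p_0,\\
u(t)\in K,\qquad \langle F(t,x(t-),u(t)),v-u(t)\rangle\ge0\quad\forall v\in K,
\end{cases}\tag{1.1}
$$

where $t\in[0,T]$, $\alpha\in(\frac12,1)$, $x(t)\in\mathbb R^p$, and $K\subset\mathbb R^q$ is closed and convex. We denote its solution by $(x_K,u_K)$.

The dependence on $K$ has been studied by several authors. Gwinner [12] in 2013 treated Mosco perturbations of deterministic DVIs. Zeng et al. [19, Theorem 4.2] in 2024 proved that $K_n\overset{M}{\to}K$ gives convergence of the solutions of (1.1) in $L^2([0,T]\times\Omega)$ in every dimension, with perturbed mappings allowed. Chen et al. [5] in 2026 used a $1/2$-Hölder estimate for moving sets in a model whose state solves an ordinary differential equation. For Itô equations, Galeati and Ling [11] bounded moments of the error in terms of the coefficients. Such moment estimates control individual sample paths only along subsequences, or when the perturbations decay fast enough.

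Pathwise results need more structure. Kolmogorov's criterion treats finitely many real parameters [13], whereas convex sets form an infinite-dimensional family once $q\ge2$. Rough path methods [6] and stochastic currents [10] require smoother coefficients than the Lipschitz solution map of a variational inequality. Closest in spirit is the theory of noises indexed by sets. Dudley [8, 9] found that dimension three is critical for Gaussian and empirical processes indexed by convex sets, and Adler and Feigin [1] and Bass and Pyke [3] studied set-indexed Lévy processes. Marcus and Pisier [14] identified the role of the conjugate exponent for stable processes, and Nishiyama [15] developed entropy bounds for families of martingales.

In this paper we ask whether $K_n\overset{M}{\to}K$ implies $x_{K_n}\to x_K$ almost surely. To our knowledge, neither a positive result nor a counterexample was known for $q\ge2$. Entropy bounds do not apply directly, because the state feeds back into the noise and differences of solutions can have lognormal tails. In fact their usual conclusion, the existence of a continuous version, is false here already for $q=2$. We work under Assumption 2.1, a pointwise form of the hypotheses of [19] with noise index at most $\beta$, and we perturb only the sets. Our results are the following.

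**(i)** If $q-1<\beta'$, Mosco convergence implies almost sure uniform convergence. Under Hausdorff convergence, every Hölder exponent below $\frac12(1-\frac{q-1}{\beta'})$ holds almost surely (Theorem 4.1).

**(ii)** Convergence can fail when $q-1\ge\beta'$, including the case of equality, and the exponent cannot be raised when $2\le q<\beta'+1$. When $q-1\ge\beta'$, the speed $d_H(K_n,K)=O((\log n)^{-s})$ restores convergence for all systems exactly when $s>2/\beta'$ (Theorem 5.1 and Corollary 5.1).

**(iii)** For Brownian noise and $q=3$, the solutions of an autonomous affine system can be almost surely unbounded along a convergent sequence of sets (Theorem 5.2).

**(iv)** For Brownian noise and $q=2$, the field $K\mapsto x_K$ may have no continuous version, in spite of (i) (Theorem 5.3).

Section 2 fixes the setting. Section 3 estimates the solution map and constructs the sets used in the examples. Section 4 proves the stability theorem, Section 5 proves the lower bounds, and Section 6 concludes.

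## 2 Preliminaries

### 2.1 Basics of stochastic analysis and convex geometry

The space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfies the usual conditions. It carries an $\mathcal F_t$-Brownian motion $B$ and an independent $\mathcal F_t$-Poisson measure $N$ on $\mathbb R_+\times Y$, with intensity $dt\,\nu(dy)$ and compensated measure $\tilde N$.

**Notations 2.1.**

- $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm, $\|x\|_T=\sup_{t\le T}|x(t)|$, and $\mathbb B_R$ is the closed centred ball of radius $R$. Positive constants $c,C$ may change from line to line.
- $\mathcal K^q$ is the family of nonempty closed convex subsets of $\mathbb R^q$, $P_K$ is the projection onto $K$, and $d_H$ is the Hausdorff distance.
- In $\mathcal K^q$, Mosco convergence $K_n\overset M\to K$ is equivalent to locally uniform convergence of $\operatorname{dist}(\cdot,K_n)$ to $\operatorname{dist}(\cdot,K)$ [17, Chapter 4]. In particular, it follows from $d_H(K_n,K)\to0$. All sequences of sets are deterministic.
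- $\rho:Y\to(0,1]$ is a Borel function with $\int\rho^2d\nu<\infty$, typically $\min(|y|,1)$.
- An *integrand* is a predictable pair $g=(\phi(s),\Gamma(s,y))$. We put $|g(s)|=|\phi(s)|+\sup_y|\Gamma(s,y)|$ and
$$M_{s,t}(g)=\int_s^t\phi\,dB+\int_{(s,t]}\int_Y\Gamma\rho\,d\tilde N\in\mathbb R^p .$$

Stochastic integrals are local: almost surely, if two integrands agree on an interval $(s,t)$, then their integrals $M_{s,t}$ agree. This holds because the predictable bracket of the difference is continuous and is constant on that interval.

**Lemma 2.1** (Bronshtein [4])**.** *For $q\ge2$ and $0<\varepsilon\le1$, the members of $\mathcal K^q$ contained in $\mathbb B_R$ are covered by $\exp(C_{q,R}\,\varepsilon^{-(q-1)/2})$ balls of $d_H$-radius $\varepsilon$.*

For $q=1$ these sets are intervals, and $C_R\varepsilon^{-2}$ balls suffice.

Let $\beta\in(1,2]$ and $\beta'=\beta/(\beta-1)$. When $\int\rho^\beta d\nu<\infty$, define

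$$V(t)=t+\int_{(0,t]}\int_Y\rho^\beta dN,\qquad \tau(v)=\inf\{t\ge0:V(t)\ge v\}\le v .$$

The next lemma is a self-normalized inequality of a familiar type; see [7].

**Lemma 2.2.** *Suppose $\int\rho^\beta d\nu<\infty$. Let $|g|\le a$, with $\phi=0$ if $\beta<2$. Let $S$ be a bounded stopping time and $h,\theta>0$. With probability at least $1-2pe^{-\theta}$,*

$$|M_{S,t}(g)|\le Ca\,h^{1/\beta}\theta^{1/\beta'}\quad\text{for all }t\ge S\text{ with }V(t)-V(S)\le h .$$

*Proof.* For real $w$ we have $e^{w-|w|^\beta}\le1+w+|w|^\beta$. For $|w|\le1$ this follows from $e^w\le1+w+w^2$. For $|w|\ge1$ the left side is at most $1$ and the right side is at least $1$.

Consider one coordinate of $\pm M$, and put $w=\lambda\Gamma\rho$ with $\lambda>0$. By Itô's formula and this inequality,

$$\exp\Big(\lambda M_{S,t}-\frac{\lambda^2}2\int_S^t|\phi|^2ds-\int_{(S,t]}\int_Y|w|^\beta\,(dN+d\nu\,ds)\Big)$$

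is a positive supermartingale starting at $1$. It exceeds $e^\theta$ with probability at most $e^{-\theta}$. The subtracted terms total at most $C(\lambda a)^\beta(V(t)-V(S))$. Take $\lambda a=(\theta/h)^{1/\beta}$. ∎

### 2.2 SFDVI with Lévy jump

The mappings may depend predictably on $(t,\omega)$, and $p_0$ is $\mathcal F_0$-measurable and square integrable. As in [18, 19], $\int_0^tf(s)(ds)^\alpha$ means $\alpha\int_0^t(t-s)^{\alpha-1}f(s)\,ds$.

**Assumption 2.1** (with index $\beta\in(1,2]$)**.** There are $L,\bar C>0$ such that, for all $t,\omega,y$:

1. each of $b,\sigma_1,\sigma,F$ and $G/\rho$ is $L$-Lipschitz in $(x,u)$ and has norm at most $L$ at $(x,u)=(0,0)$;
2. $\langle F(t,x,u)-F(t,x,u'),u-u'\rangle\ge\bar C|u-u'|^2$ for all $x,u,u'$;
3. if $\beta<2$, then $\sigma$ does not depend on $(x,u)$, and $\int\rho^{\beta_1}d\nu<\infty$ for every $\beta_1>\beta$.

Let $S_K(t,x)$ be the unique solution of the variational inequality for $F(t,x,\cdot)$ on $K$. It is Lipschitz in $x$ by Lemma 3.1 below. We use the predictable representative $u_K(t)=S_K(t,x_K(t-))$, with $x_K(0-)=p_0$. Picard iteration gives a unique càdlàg solution with $\mathbb E\|x_K\|_T^2<\infty$; compare [18].

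**Remark 2.1.** Conditions 1 and 2 imply the growth, Lipschitz and monotonicity conditions of [19, Assumption 4.1]. They are stronger, because the conditions on $F$ and $G$ hold pointwise instead of in $L^2$. Remark 4.2 shows that some such strengthening for $G$ is necessary. All examples in Section 5 satisfy both sets of hypotheses.

## 3 Perturbed sets and their projections

The following estimates are standard; for (b), compare [5].

**Lemma 3.1.** *Let Assumption 2.1 hold and let $K,K'\in\mathcal K^q$.*

*(a) $S_K(t,\cdot)$ is $L/\bar C$-Lipschitz, and $|S_K(t,x)|\le C(1+|x|+\operatorname{dist}(0,K))$.*

*(b) $|S_K(t,x)-S_{K'}(t,x)|^2\le C\big(1+|x|+\operatorname{dist}(0,K)+\operatorname{dist}(0,K')\big)\,d_H(K,K')$.*

*(c) If both sets meet $\mathbb B_{R/2}$, then $d_H(K\cap\mathbb B_R,K'\cap\mathbb B_R)\le4e$, where*
$$e=\sup_{|v|\le R}|\operatorname{dist}(v,K)-\operatorname{dist}(v,K')|\le d_H(K,K').$$

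*Proof.* (a) The Lipschitz bound follows by adding the inequalities for two states. For $u=S_K(t,x)$ and $a=P_K(0)$, strong monotonicity gives $\bar C|u-a|\le|F(t,x,a)|$.

(b) Let $u'=S_{K'}(t,x)$. Test the two inequalities with $P_K(u')$ and $P_{K'}(u)$, and add them. This gives
$$\bar C|u-u'|^2\le(|F(t,x,u)|+|F(t,x,u')|)\,d_H(K,K').$$

(c) Given $v\in K\cap\mathbb B_R$, choose $v'\in K'$ with $|v-v'|\le e$ and $a\in K'\cap\mathbb B_{R/2}$. For $\lambda=e/(e+R/2)$, the point $(1-\lambda)v'+\lambda a$ lies in $K'\cap\mathbb B_R$ and within $4e$ of $v$. Then exchange $K$ and $K'$. ∎

Next we construct sets whose projections depend linearly on an arbitrary function with small second derivatives. Let $d=q-1\ge1$. Call $\psi$ *admissible* if $\psi\in C_c^\infty((-2,2)^d)$ and $\|D^2\psi\|_\infty\le a_0$, where $a_0=a_0(d)>0$ is fixed in the next proof.

**Lemma 3.2.** *To each admissible $\psi$ one can assign $K_\psi\in\mathcal K^q$, with $0\in K_\psi$, so that*

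$$d_H(K_\psi,K_{\tilde\psi})\le2\|\psi-\tilde\psi\|_\infty$$

*and, for every $z\in\mathbb R^d$, the first $d$ coordinates of $P_{K_\psi}(z,-2)$ are $z/2+\nabla\psi(z)$.*

*Proof.* For small $a_0$, the function $\Phi(z)=|z|^2/4+\psi(z)$ is strongly convex. Write its Legendre transform as $\Phi^*(v)=|v|^2+\chi(v)$. Then $\chi$ vanishes outside $[-1,1]^d$. Also $D^2\chi=O(a_0)$, because $D^2\Phi^*(\nabla\Phi(z))=(I/2+D^2\psi(z))^{-1}$. Thus $\|\chi\|_{C^2}=O(a_0)$.

The Hessian of $(1+|v|^2)^{1/2}$ is uniformly positive on $[-1,1]^d$. We can therefore fix $a_0$ so small that

$$f_\psi(v)=\big(1+|v|^2+2\chi(v)\big)^{1/2}$$

is convex, $f_\psi\ge1/2$ and $f_\psi(0)<2$. Put $K_\psi=\{(v,r):r\ge f_\psi(v)-2\}$. The Legendre transform does not increase uniform distances, which gives the bound on $d_H$.

The first $d$ coordinates of the projection of $(z,-2)$ minimize

$$|v-z|^2+f_\psi(v)^2=2\Phi^*(v)-2\langle v,z\rangle+1+|z|^2 .$$

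The minimizer is $v=\nabla\Phi(z)$. ∎

## 4 Almost sure stability of the solutions

Put $d_S(K,K')=\sup_{t,\omega,x}|S_K(t,x)-S_{K'}(t,x)|$ and $g_K(s,x)=(\sigma,G/\rho)(s,x,S_K(s,x))$. There is a constant $L_1$ such that

$$|g_K(s,x)-g_{K'}(s,x')|\le L_1\big(|x-x'|+d_S(K,K')\big),\tag{4.1}$$

and the same bound holds for $b$ and $\sigma_1$.

The main estimate is a chaining argument. Solutions are grouped both by their constraint sets and by their current displacement from one fixed solution.

**Proposition 4.1.** *Let Assumption 2.1 hold with $\int\rho^\beta d\nu<\infty$. Let $A,m>0$ and $\max(m,1/\alpha)<r<\beta'$. There are $h_0,\Lambda,C>0$ with the following property.*

*Let $0<\delta\le1$, and let $\Theta\subset\mathcal K^q$ be a finite family with a member $K_*$ such that $d_S(K,K_*)\le\delta$ on $\Theta$. Suppose that for each $\varepsilon\in(0,1]$, the family $\Theta$ splits into at most $\exp(A\varepsilon^{-m})$ classes of $d_S$-diameter at most $2\varepsilon$. Then, for $0<h\le h_0$ and integers $n\ge1$,*

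$$\mathbb P\Big(V(T)<nh,\ \max_{K\in\Theta}\|x_K-x_{K_*}\|_T>\Lambda^n\delta^{1-m/r}\Big)\le Cn\exp(-h^{-1/2}).$$

*Proof.* Extend $b,\sigma_1,\sigma,G$ by zero beyond $T$, fix an ordering of $\Theta$, and put $D_K=x_K-x_{K_*}$. In Steps 1–3 we fix $h\le1$, $v\ge0$ and $\eta\ge\delta^{1-m/r}\ge\delta$. Define

$$\zeta=\inf\{t:\max_K|D_K(t)|>\eta\},\qquad \eta_j=2^{-j/r}\eta,$$

$$t_{j,k}=\tau(v+k2^{-j}h),\qquad I_{j,k}=[t_{j,k},t_{j,k+1})\cap[0,\zeta]\quad(0\le k<2^j).$$

These intervals may be empty. For $t\in I_{j,k}$,

$$t-t_{j,k}\le V(t)-V(t_{j,k})\le2^{-j}h.\tag{4.2}$$

Put $\bar g_K(s)=1_{\{s\le\zeta\}}\,g_K(s,x_K(s-))$. By (4.1), any two of these integrands differ by at most $4L_1\eta$. If $\beta<2$, their Brownian components coincide.

**Step 1: approximating integrands.** Choose a partition $\mathcal P_j$ of $\Theta$ into classes of diameter at most $2\eta_j$. If $\eta_j\ge\delta$, use one class. Otherwise the hypothesis allows

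$$\log\#\mathcal P_j\le A\eta_j^{-m}=A\,2^j\eta^{-r}\eta_j^{r-m}\le A\,2^j .$$

Choose also a Borel partition $\mathcal Q_j$ of $\mathbb B_\eta\subset\mathbb R^p$ into at most $C2^{jp}$ cells of diameter at most $2\eta_j$, with one cell for $j=0$.

Call $K,K'$ *$(j,k)$-neighbours* if $t_{j,k}<\zeta$, they lie in one class of $\mathcal P_j$, and $D_K(t_{j,k})$ and $D_{K'}(t_{j,k})$ lie in one cell of $\mathcal Q_j$. This relation is $\mathcal F_{t_{j,k}}$-measurable.

Fix $J\ge1$ with $\log\#\Theta\le2^J$, and put $g_{K,J}=\bar g_K$. For $j<J$, define $g_{K,j}$ on $(t_{j,k},t_{j,k+1}]$ to be $\bar g_{K'}$, where $K'$ is the first $(j,k)$-neighbour of $K$. If $t_{j,k}\ge\zeta$, define it to be zero there. These integrands are predictable.

**Step 2: a simultaneous estimate.** Write $[g]_{j,k}$ for the supremum of $|g(s)|$ over $t_{j,k}<s<t_{j,k+1}$, and put $w_l=(l2^l)^{1/\beta'}$. We claim that, outside an event of probability at most $C\exp(-h^{-1/2})$,

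$$|M_{t_{j,k},t}(g_{K,i}-g_{K',i'})|\le Ch^{1/4}w_{i-j}\big(\eta_i+[g_{K,i}-g_{K',i'}]_{j,k}\big)\tag{4.3}$$

for all $K,K'\in\Theta$, $0\le j<i\le J$, $i'\in\{i-1,i\}$, $k<2^j$ and $t\in I_{j,k}$.

Fix $j,k$ and a level $i<J$. Prescribe a class $P\in\mathcal P_i$, and a cell of $\mathcal Q_i$ for each of the $2^{i-j}$ subintervals of level $i$ in $(t_{j,k},t_{j,k+1}]$. These data define a predictable integrand. On each subinterval it equals $\bar g_{K'}$, where $K'$ is the first member of $P$ whose displacement $D_{K'}$ at the left endpoint lies in the prescribed cell. If there is no such member, use $K_*$.

For every $K$ and $\omega$, the integrand $g_{K,i}$ agrees on $(t_{j,k},t_{j,k+1}]$ with a member of this list. At level $J$, use the list $(\bar g_K)_{K\in\Theta}$. The logarithm of the number of pairs from the lists of levels $i-1$ and $i$ is at most

$$C2^i+C(i+1)2^{i-j}\le C(i-j)2^i .$$

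For each pair, truncate both components of its difference radially at $a=2^l\eta_i$, for each integer $0\le l\le i+C$. The largest such $a$ exceeds $4L_1\eta$. Apply Lemma 2.2 to every truncated difference, using (4.2) and $\theta=h^{-1/2}+C_1(i-j)2^i$. For large $C_1$, the exceptional probabilities sum over all pairs and all $l,i,j,k$ to at most $C\exp(-h^{-1/2})$. Since $1/\beta\ge1/2\ge1/\beta'$,

$$(2^{-j}h)^{1/\beta}\theta^{1/\beta'}\le Ch^{1/4}w_{i-j}.$$

Now, for each $\omega$, take the least $a$ that is at least $[g_{K,i}-g_{K',i'}]_{j,k}$. The truncation is then inactive, and locality gives (4.3).

**Step 3: neighbours stay close.** On the event where (4.3) holds, we prove by downward induction on $j$ that

$$|g_{K,j}-\bar g_K|\le6L_1\eta_j\quad\text{on }(t_{0,0},t_{0,1}],\text{ for all }K\in\Theta.\tag{4.4}$$

This is trivial for $j=J$. Assume it for all levels above $j$. Let $K,K'$ be $(j,k)$-neighbours with $I_{j,k}\neq\emptyset$, and put $\Delta=\sup_{I_{j,k}}|x_K-x_{K'}|<\infty$. Write

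$$\bar g_K-\bar g_{K'}=(g_{K,j+1}-g_{K',j+1})+\sum_{i=j+2}^J(g_{K,i}-g_{K,i-1})-\sum_{i=j+2}^J(g_{K',i}-g_{K',i-1}).$$

By (4.1) and the induction hypothesis, the first term has $[\cdot]_{j,k}\le C(\Delta+\eta_j)$, and the terms of level $i$ have $[\cdot]_{j,k}\le C\eta_i$. Since $r<\beta'$, the series $\sum_lw_l2^{-l/r}$ converges. Hence (4.3) gives

$$|M_{t_{j,k},t}(\bar g_K-\bar g_{K'})|\le Ch^{1/4}(\Delta+\eta_j),\qquad t\in I_{j,k}.$$

On $[0,\zeta]$, the values of $b$ and of $\sigma_1$ along the two solutions differ by at most $4L_1\eta$. For bounded $f$, the function $\int_0^tf(s)(ds)^\alpha$ is $\alpha$-Hölder with constant $2\|f\|_\infty$. By (4.2) and $\alpha>1/r$, the two drift terms of $x_K-x_{K'}$ therefore vary on $I_{j,k}$ by at most $C\eta(2^{-j}h)^\alpha\le Ch^{1/4}\eta_j$.

None of these constants depends on $j$, $J$ or $h$. So for small $h_0$ and $h\le h_0$,

$$|(x_K-x_{K'})(t)-(x_K-x_{K'})(t_{j,k})|\le\tfrac1{10}(\Delta+\eta_j),\qquad t\in I_{j,k}.\tag{4.5}$$

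Neighbours start at distance at most $2\eta_j$, so $\Delta\le4\eta_j$. Taking left limits and using (4.1) proves (4.4) at level $j$.

If $t_{0,0}<\zeta$, every $K$ is a $(0,0)$-neighbour of $K_*$. Then (4.5) yields

$$|D_K(t)-D_K(t_{0,0})|\le\eta/2,\qquad t\in I_{0,0}.\tag{4.6}$$

**Step 4: iteration.** Let $\Lambda=4(1+2L_1)$. Suppose that $\max_K|D_K|\le\Lambda^l\delta^{1-m/r}$ on $[0,\tau(lh))$; for $l=0$ this is void and $D_K(0)=0$. Apply Steps 1–3 with $v=lh$ and $\eta=\Lambda^{l+1}\delta^{1-m/r}$.

A jump of $D_K$ has size at most $L_1(|D_K(t-)|+\delta)$. Hence $\max_K|D_K(t_{0,0})|\le\eta/4$ and $t_{0,0}<\zeta$. Outside the exceptional event, (4.6) gives $\max_K|D_K|\le3\eta/4$ on $I_{0,0}$. But $\max_K|D_K(\zeta)|\ge\eta$ if $\zeta$ is finite, so $\zeta\ge t_{0,1}$. The supposed bound thus holds with $l+1$ in place of $l$.

Repeat this $n$ times, and note that $V(T)<nh$ implies $T<\tau(nh)$. ∎

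For $m>0$, put
$$\kappa(m)=\frac12\Big(1-\frac m{\beta'}\Big).$$

**Theorem 4.1** (Almost sure stability)**.** *Let Assumption 2.1 hold, let $K_n\overset M\to K$ in $\mathcal K^q$, and let $0<m<\beta'$. Suppose that either*

*(a) $q-1\le m$, or*

*(b) $d_H(K_n,K)=O((\log n)^{-2/m})$.*

*Then $E_n:=\|x_{K_n}-x_K\|_T+\|u_{K_n}-u_K\|_T\to0$ almost surely. If also $d_H(K_n,K)\to0$ and $0<\gamma<\kappa(m)$, then almost surely $E_n\le d_H(K_n,K)^\gamma$ for all large $n$.*

*Proof.* Fix $0<\gamma<\kappa(m)$. The inequalities on $m$ and $\gamma$ are strict, so if $\beta<2$ we may increase $\beta$ slightly and assume $\int\rho^\beta d\nu<\infty$. Since $1/\alpha<2\le\beta'$, we can choose $r$ as in Proposition 4.1 and $\gamma_1$ with $\gamma<\gamma_1<\frac12(1-m/r)$.

Fix an integer $R_0\ge2$. By Lemma 3.1(a), there is $R$ such that all the sets meet $\mathbb B_{R/2}$ and all their solution maps are bounded by $R$ for $|x|\le R_0$. Intersect every set with $\mathbb B_R$, and replace $F(t,x,u)$ by $F(t,P_{\mathbb B_{R_0}}x,u)$. Mark the new objects by hats. Assumption 2.1 still holds, and the solution maps are unchanged for $|x|\le R_0$.

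By Lemma 3.1, the new system satisfies $d_S\le Cd_H^{1/2}$ on the truncated sets. Moreover,

$$e_n:=d_H(\hat K_n,\hat K)\to0,\qquad e_n\le4d_H(K_n,K).$$

The truncated sets satisfy the partition hypothesis of Proposition 4.1. In case (a) this follows from Lemma 2.1. In case (b), all but $\exp(C\varepsilon^{-m})$ of them lie within $d_S$-distance $\varepsilon$ of $\hat K$.

For large $l$, apply Proposition 4.1 with $K_*=\hat K$, $\delta=2^{-l}$, $h=l^{-1/2}$ and $\lceil l^{3/4}\rceil$ steps. Its constants do not depend on the finite family, so the estimate extends to all $\hat K_n$ with $d_S(\hat K_n,\hat K)\le2^{-l}$. The exceptional probabilities are summable in $l$. Also $\lceil l^{3/4}\rceil h\to\infty$ and $\Lambda^{\lceil l^{3/4}\rceil}=2^{o(l)}$. By the Borel–Cantelli lemma, almost surely for all large $l$ and all $n$,

$$d_S(\hat K_n,\hat K)\le2^{-l}\quad\Longrightarrow\quad\|\hat x_{\hat K_n}-\hat x_{\hat K}\|_T\le2^{-2\gamma_1l}.$$

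Hence $\|\hat x_{\hat K_n}-\hat x_{\hat K}\|_T\le Ce_n^{\gamma_1}$ for all large $n$.

By uniqueness, an original solution and its modification coincide until they leave $\mathbb B_{R_0}$. On the event $\|x_K\|_T\le R_0-1$ we can therefore remove the hats for all large $n$. Lemma 3.1 then gives $E_n\le C(e_n^{\gamma_1}+e_n^{1/2})$ on this event. Both assertions follow on letting $R_0\to\infty$. ∎

**Remark 4.1.** Lemma 3.1(b) and Gronwall's inequality give $(\mathbb E\|x_{K_n}-x_K\|_T^2)^{1/2}\le Cd_H(K_n,K)^{1/2}$ in every dimension. The thresholds in this paper are thus invisible in mean square.

**Remark 4.2.** Theorem 4.1 fails for $q=2$ if $G$ is only Lipschitz in $L^2(\nu)$. Let $\nu$ be Lebesgue measure on $(0,1)^2$. Summing $\log\log$ singularities over a dense set gives a periodic, lower semicontinuous $f\ge0$ in $H^1_{\rm loc}(\mathbb R^2)$ for which every set $\{f>n\}$ is open and dense. By compactness of the torus, there is a finite $A_n\subset\mathbb B_{1/n}$ with $\max_{a\in A_n}f(a+y)>n$ for all $y$.

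Redefine $f$ as $0$ on the null set where it is infinite. Take $G=f(u+y)$, which is Lipschitz in $L^2(\nu)$, together with $F=u$ and all other data zero. Then $x_{\{a\}}(1)=\sum_if(a+y_i)-\int f\,d\nu$, where the $y_i$ are the marks of the jumps in $[0,1]$. List the singletons from $A_1,A_2,\dots$ in turn. They converge to $\{0\}$, but the solutions are almost surely unbounded on the event that a jump occurs.

## 5 Lower bounds and examples

Throughout this section $K_\psi$ denotes the sets of Lemma 3.2, and $K_0$ corresponds to $\psi=0$.

### 5.1 Sharpness of the dimension, the exponent and the speed

Let $Z$ be a scalar Brownian motion if $\beta=2$. If $\beta<2$, let $Z(t)=\int_0^t\int y\,d\tilde N$ with $\nu(dy)=|y|^{-1-\beta}dy$ on $0<|y|<1$, and let $\rho(y)=|y|$. For a bounded càdlàg function $z:[0,1]\to\mathbb R^{q-1}$, the system

$$dx=u_1\,dZ,\qquad x(0)=0,\qquad F(t,x,u)=u-(z(t),-2)\tag{5.1}$$

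satisfies Assumption 2.1 with index $\beta$.

**Theorem 5.1.** *Let $q\ge2$ and $0<m\le q-1$. There are such a function $z$ and sets $K_n\ne K_0$ in $\mathcal K^q$, with $d_H(K_n,K_0)=O((\log n)^{-2/m})$, for which the solutions of (5.1) satisfy, almost surely,*

$$\limsup_{n\to\infty}\frac{|x_{K_n}(1)-x_{K_0}(1)|}{d_H(K_n,K_0)^{\kappa(m)}}>0\quad\text{if }m\le\beta',$$

$$\limsup_{n\to\infty}|x_{K_n}(1)|=\infty\quad\text{if }m>\beta'.$$

*In particular, $x_{K_n}(1)$ almost surely fails to converge to $x_{K_0}(1)$ when $m\ge\beta'$.*

*Proof.* Let $d=q-1$ and $n_j=2^{\lfloor jm\rfloor}$. For $t\in[0,1)$, take the binary digits of $t$ in positions $\lfloor(j-1)m\rfloor+1,\dots,\lfloor jm\rfloor$. There are at most $d$ of them. Pad them with zeros to a vector $z_j(t)\in\{0,1\}^d$, and put $z(t)=\sum_{j\ge1}2^{-j}z_j(t)$ and $z(1)=z(1-)$.

The function $z$ is càdlàg. It maps the $n_j$ dyadic time intervals of length $1/n_j$ into $n_j$ distinct cubes $Q=2^{-j}(k+[0,1]^d)\subset[0,1]^d$. Choose a family $\mathcal D_j$ of at least $3^{-d}n_j$ of these cubes whose indices $k$ are congruent modulo $3$.

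Fix $\varphi\in C_c^\infty((-1,2)^d)$ with $\|D^2\varphi\|_\infty\le a_0$ and $\partial_1\varphi=c_0>0$ on $[0,1]^d$. The functions $\varphi_Q=4^{-j}\varphi(2^j\cdot-k)$, $Q\in\mathcal D_j$, have disjoint supports. So every $\psi=\sum_{Q\in\mathcal D_j}\pm\varphi_Q$ is admissible, and $0<d_H(K_\psi,K_0)\le C4^{-j}$. By Lemma 3.2,

$$x_{K_\psi}(1)-x_{K_0}(1)=X(\psi):=\int_0^1\partial_1\psi(z(t))\,dZ(t).$$

The variables $X(\varphi_Q)$, $Q\in\mathcal D_j$, are independent, since their integrands are deterministic and live on disjoint sets of times. Each is $c_02^{-j}$ times an increment of $Z$ over an interval of length $1/n_j$, plus an independent symmetric variable. As $t\downarrow0$, the law of $t^{-1/\beta}Z(t)$ converges to a nondegenerate symmetric stable law. Thus, for large $j$,

$$\mathbb P\big(|X(\varphi_Q)|\ge c_02^{-j}n_j^{-1/\beta}\big)\ge c .$$

By Chebyshev's inequality, outside an event of probability at most $C/n_j$,

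$$\max_\psi X(\psi)=\sum_{Q\in\mathcal D_j}|X(\varphi_Q)|\ge c\,2^{-j}n_j^{1/\beta'}\ge c\,4^{-j\kappa(m)}.\tag{5.2}$$

Since $\sum1/n_j<\infty$, this holds almost surely for all large $j$.

List the sets $K_\psi$ for $j=1$, then those for $j=2$, and so on. A set of level $j$ receives an index $n\le j2^{n_j}$. Hence $\log n\le C2^{jm}$, that is, $4^{-j}\le C(\log n)^{-2/m}$. The assertions now follow from (5.2). ∎

Theorems 4.1 and 5.1 together give the following description.

**Corollary 5.1.** *Fix $q\ge1$, $\alpha\in(\frac12,1)$ and $\beta\in(1,2]$. Consider all systems (1.1) that satisfy Assumption 2.1 with index $\beta$.*

1. *Mosco convergence always implies almost sure convergence of the solutions if and only if $q-1<\beta'$.*
2. *If $2\le q<\beta'+1$, the supremum of the $\gamma$ for which $d_H(K_n,K)\to0$ always implies $\|x_{K_n}-x_K\|_T=O(d_H(K_n,K)^\gamma)$ almost surely is $\kappa(q-1)$.*
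3. *If $q-1\ge\beta'$ and $s>0$, the condition $d_H(K_n,K)=O((\log n)^{-s})$ always implies almost sure convergence if and only if $s>2/\beta'$.*

For example, $\beta=2$ allows $q\le2$, with limiting exponent $1/4$ for $q=2$. The index $\beta=3/2$ allows $q\le3$, with limiting exponents $1/3$ for $q=2$ and $1/6$ for $q=3$.

### 5.2 An autonomous affine system in dimension three

For Brownian noise, the irregular time dependence in (5.1) is unnecessary, even in the critical dimension. Consider

$$dx_1=dB_1,\quad dx_2=dB_2,\quad dx_3=u_1\,dB_3,\quad x(0)=0,\quad F(x,u)=u-(x_1,x_2,-2).\tag{5.3}$$

A planar Brownian path has zero area, so we combine perturbations of many scales. The stopping rule used for this follows an idea from the lower bounds of Dudley [9] and of Ajtai, Komlós and Tusnády [2].

**Theorem 5.2.** *There are $K_n\in\mathcal K^3$ with $d_H(K_n,K_0)\to0$ such that the solutions of (5.3) satisfy $\limsup_n|x_{K_n}(1)|=\infty$ almost surely.*

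*Proof.* Put $z=(B_1,B_2)$ and $W(f)=\int_0^1f\,dB_3$. The third coordinate of $x_{K_\psi}(1)-x_{K_0}(1)$ is $X(\psi)=W(\partial_1\psi(z(\cdot)))$.

Fix a nonzero $\varphi\in C_c^\infty((0,1)^2)$ with $|D^i\varphi|\le1$ for $i\le3$. Let $\mathcal D_j$ consist of the dyadic squares $Q=2^{-j}(k+[0,1)^2)$ in $[-1,1)^2$, and put $\varphi_Q=4^{-j}\varphi(2^j\cdot-k)$. For $j\ge3$ let $a_j=c/(\sqrt j\log j)$, with $c$ so small that $\sum_{j\ge3}a_j^2\le a_0^2/64$.

For $n\ge3$, let $\Psi_n$ be the countable family of admissible finite sums

$$\sum_{j\ge n}a_j\sum_{Q\in\mathcal D_j}e_Q\varphi_Q,\qquad e_Q\in\{-1,0,1\}.$$

Its members satisfy $\|\psi\|_\infty\le C4^{-n}$. It suffices to prove that

$$\sup_{\psi\in\Psi_n}X(\psi)=\infty\quad\text{almost surely}.\tag{5.4}$$

Indeed, we can then choose a finite subfamily of $\Psi_n$ on which the maximum exceeds $n$ with probability at least $1-2^{-n}$. Listing these subfamilies in turn and applying the Borel–Cantelli lemma gives the theorem.

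Let $\Pi_j$ be the orthogonal projection in $L^2[0,1]$ onto the span of the Haar functions of the dyadic intervals of length $4^{-j}$. These spans are mutually orthogonal. For $Q\in\mathcal D_j$, put

$$f_Q=\partial_1\varphi_Q(z(\cdot)),\qquad s_Q=\|\Pi_jf_Q\|_{L^2},\qquad \Sigma_j=\sum_{Q\in\mathcal D_j}s_Q .$$

**Step 1: $\sum_ja_j\Sigma_j=\infty$ almost surely.** Let $H=1_{[0,1/2)}-1_{[1/2,1)}$. By scaling, $4^j\sum_Qs_Q^2$ is the average over $s\in4^{-j}\{0,\dots,4^j-1\}$ of

$$R_s=\sum_k\Big(\int_0^1\partial_1\varphi\big(2^jz(s+4^{-j}t)-k\big)H(t)\,dt\Big)^2\in[0,1],$$

where $k$ runs over the indices of $\mathcal D_j$.

The function $w\mapsto\mathbb E\big(\int_0^1\partial_1\varphi(w+z(t))H(t)\,dt\big)^2$ is continuous on $[0,1]^2$. It is positive because Wiener measure has full support. Hence $\mathbb E[R_s\mid\mathcal F_s]\ge c$ whenever $|z(s)|<1$.

The average of the martingale differences $R_s-\mathbb E[R_s\mid\mathcal F_s]$ has second moment at most $4^{-j}$, so it tends to zero almost surely. Since $z$ stays in the unit disc for a positive time,

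$$\liminf_j4^j\sum_Qs_Q^2>0\quad\text{almost surely}.\tag{5.5}$$

Let $\mu$ be the occupation measure of $z$ on $[0,1]$. Then $s_Q^2\le4^{-j}\mu(Q)$, and

$$\mathbb E\sum_Q\mu(Q)^2\le\int_0^1\!\!\int_0^1\min\Big(1,\frac{4^{-j}}{|t-s|}\Big)ds\,dt\le Cj4^{-j}.$$

Thus $\mathbb E\sum_Qs_Q^4\le Cj64^{-j}$. For an event $E$ of positive probability, Hölder's inequality, (5.5) and Fatou's lemma give, for large $j$,

$$\mathbb E[1_E\Sigma_j]\ge\frac{\big(\mathbb E[1_E\sum_Qs_Q^2]\big)^{3/2}}{\big(\mathbb E\sum_Qs_Q^4\big)^{1/2}}\ge\frac{c_E}{\sqrt j}.$$

Since $\sum a_j/\sqrt j=\infty$, every event $\{\sum_ja_j\Sigma_j\le R\}$ is null.

**Step 2: choice of the signs.** Condition on $z$. The Gaussian families $(Y_Q)_{Q\in\mathcal D_j}$, where $Y_Q=W(\Pi_jf_Q)$, are independent for different $j$. Starting from $\psi_{n-1}=0$, define

$$\psi_j=\psi_{j-1}+a_j\sum_{Q\in\mathcal D_j}\chi_Q\operatorname{sgn}(Y_Q)\,\varphi_Q,$$

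where $\chi_Q=1$ if $|D^2\psi_{j-1}|\le a_0/2$ at the centre of $Q$, and $\chi_Q=0$ otherwise.

On $Q$, the Hessian of $\psi_{j-1}$ differs from its central value by at most $\sum_{n\le i<j}a_i2^{i-j}\le a_0/8$. The new term adds at most $a_j\le a_0/8$. By induction, every $\psi_j$ is admissible and belongs to $\Psi_n$.

At a fixed point, $D^2\psi_j$ is a martingale in $j$ with increments of norm at most $a_j$. Chebyshev's inequality gives $\mathbb P(\chi_Q=0\mid z)\le1/16$. Given $z$, the variable $Y_Q$ is independent of the pair $(\chi_Q,W(f_Q)-Y_Q)$. Therefore

$$\mathbb E[X(\psi_J)\mid z]=\sqrt{\frac2\pi}\sum_{j=n}^Ja_j\sum_Q\mathbb P(\chi_Q=1\mid z)\,s_Q\ge\frac12\sum_{j=n}^Ja_j\Sigma_j .$$

**Step 3: proof of (5.4).** By Steps 1 and 2, the conditional expectation of $\max X$ over finite subfamilies increasing to $\Psi_n$ tends to infinity almost surely. Given $z$, the process $X$ is Gaussian with uniformly bounded variances. By the Gaussian Poincaré inequality, the variance of a finite maximum is at most the largest individual variance. Chebyshev's inequality now gives (5.4). ∎

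### 5.3 No continuous version in dimension two

For $q=2$, Theorem 4.1 gives almost sure convergence at each fixed limit set. We show that this cannot be strengthened to continuity at all sets simultaneously. We choose a coefficient after seeing the Brownian path, as Davie [6] did in a non-uniqueness example.

On $[0,2]$, put $w=u_1-t/2$ and consider

$$dx=1_{\{t\le1\}}\,w\,dt+1_{\{t>1\}}\min(|x|,|w|)\,dB,\quad x(0)=0,\quad F=u-(t,-2).\tag{5.6}$$

This system satisfies Assumption 2.1 with $\beta=2$. For $K=K_\psi$, Lemma 3.2 gives $w=\psi'(t)$.

**Theorem 5.3.** *For (5.6) there is a countable, relatively $d_H$-compact family in $\mathcal K^2$ on which $K\mapsto x_K(2)$ is almost surely not uniformly continuous. Hence every version of this field is almost surely discontinuous at some set.*

*Proof.* Put $\ell_j=16^{-j}$. For $j\ge1$, divide $[1+2^{-j},1+2^{1-j}]$ into $8^j$ intervals of length $\ell_j$, called the intervals of level $j$. Fix a nonzero $\varphi\in C_c^\infty((0,1))$ with $|\varphi''|\le a_0$. For such an interval $I=[s,s+\ell_j]$, put $\varphi_I(t)=\ell_j^2\varphi((t-s)/\ell_j)$.

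Let $\Psi_J$ consist of the sums $\sum e_I\varphi_I$ over intervals of level at most $J$, with $e_I\in\{0,1\}$. Fix $\varphi_*\in C_c^\infty((-1,1))$ with $\varphi_*(0)=-1$. For $\psi\in\Psi_J$, put $\psi^+=\psi+\ell_{J+1}\varphi_*$. For large $J$ both functions are admissible, and

$$x_{K_\psi}\equiv0,\qquad x_{K_{\psi^+}}(1)=\ell_{J+1},\qquad d_H(K_\psi,K_{\psi^+})\le C\ell_{J+1}.$$

These sets form a countable family, which is relatively compact by Lemma 3.2 and the Arzelà–Ascoli theorem. It remains to show that $U_J=\max_{\psi\in\Psi_J}x_{K_{\psi^+}}(2)$ satisfies $\limsup_JU_J>0$ almost surely.

**Step 1: one interval.** Let $I$ have length $\ell=\ell_j$. Solve $dx=\min(|x|,|\varphi_I'|)\,dB$ on $I$ from an initial value $\xi\in(0,\ell]$, and let $\Delta$ be the total increment. The Burkholder–Davis–Gundy and Gronwall inequalities give $\mathbb E\Delta^4\le C\xi^4\ell^2$. Also, on $I$,

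$$\mathbb E|x(t)-\xi|^2\le(e^\ell-1)\xi^2\le\xi^2/8 .$$

So $|x(t)|\ge\xi/2$ with probability at least $1/2$. Since $|\varphi_I'|\ge c\ell\ge c\xi$ on a fixed proportion of $I$, we obtain $\mathbb E\Delta^2\ge c\xi^2\ell$.

As $\mathbb E\Delta=0$, Hölder's inequality gives $\mathbb E\Delta^+\ge c\xi\sqrt\ell$. By the Paley–Zygmund inequality, there is $c_1>0$ independent of $I$ and $\xi$ such that

$$\mathbb P(\Delta\ge c_1\xi\sqrt\ell)\ge c_1.\tag{5.7}$$

**Step 2: successive choices.** Start from the value $\ell_{J+1}$ and visit the intervals in time order, so that their levels decrease from $J$ to $1$. On each interval choose $e_I=1$ if this increases the value at its right endpoint. Otherwise choose $e_I=0$, which leaves the value unchanged. The endpoint values are nondecreasing, and the last is at most $U_J$.

At the start of an interval, the earlier choices are known and take finitely many values. So (5.7) applies conditionally on the past. Call an interval of level $j$ successful if its initial value exceeds $\ell_j$, or if the value is multiplied on it by at least $1+c_14^{-j}$. Each interval is successful with conditional probability at least $c_1$.

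By Chebyshev's inequality for martingale differences, at least $c_18^j/2$ intervals of level $j$ are successful, except with probability $C8^{-j}$. For all $j$ at least some $j_0$,

$$(1+c_14^{-j})^{c_18^j/2}\ge16 .$$

Outside the exceptional event, a value at least $\ell_{j+1}$ before level $j$ therefore becomes at least $\ell_j$ after it. Consequently

$$\mathbb P(U_J\ge\ell_i)\ge1-C8^{-i},\qquad j_0\le i\le J .$$

It follows that $\mathbb P(\limsup_JU_J\ge\ell_i)\ge1-C8^{-i}$. Let $i\to\infty$.

Finally, every version agrees almost surely with $x_K(2)$ on our countable family. A continuous one would be uniformly continuous on its compact closure. ∎

## 6 Conclusion

For fixed mappings satisfying Assumption 2.1, the mean square stability theorem of [19] can be improved to almost sure uniform stability for all systems exactly when $q-1<\beta'$. We also found the limiting almost sure Hölder exponent for $2\le q<\beta'+1$, and the logarithmic speed of convergence of the sets that restores stability in higher dimensions. For Brownian noise, stability fails for an autonomous affine system with $q=3$, and a continuous version may fail to exist with $q=2$.

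We have not decided whether the endpoint exponent $\kappa(q-1)$ itself holds. Our examples for $\beta<2$ use a mapping $F$ that is in general discontinuous in time, and it remains open here how regularity in time changes the critical dimension for jump noise.
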